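# Data-Driven Safety Verification of POMDPs from Short Trajectories: A Dichotomy at Linear Temporal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an unknown partially observable Markov decision process (POMDP) under a fixed controller can be certified over a horizon $T$ from trajectories much shorter than $T$. We assume a bound on the mixing time and nothing about the number of hidden states, the Hankel rank or conditioning. The cost turns out to be governed by the algebra of the specification. For every specification in linear temporal logic (LTL), trajectories of polylogarithmic length give a certificate with margin $\varepsilon$ from $O(T/\varepsilon^2)$ observations in total. This is the cost of Monte Carlo with full-length trajectories, and it is optimal. Conversely, every automaton that has an idle letter and is not counter-free carries a specification whose cost at small margins is quadratic in $T$. We also show that every regular specification with $D$ states can be certified from trajectories of logarithmic length, at worst-case cost $T^{\Theta(D)}$. The LTL certificate learns no model. It cuts and joins trajectories at points where the automaton cannot detect the join.

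## 1 Introduction

A safety requirement on a partially observable system often covers a much longer period than any available experiment. Statistical model checking then has no complete execution to test. The usual alternative is to identify a model from the short experiments and verify the model. The resulting certificate depends on the order and conditioning of a system that nobody knows.

Anonymous (2027) took this route for a POMDP under a finite-state controller (FSC), with a specification given by a deterministic finite automaton (DFA). Their certificate requires the Hankel rank and a full-rank basis. Its error radius involves an unknown singular value and grows exponentially in $T$. In this work we ask which specifications can be certified without identifying the system, and at what cost. We keep only the geometric mixing hypothesis of their single-trajectory regime.

**Related work: Data-driven probabilistic verification.** Statistical model checking (Younes & Simmons, 2002; Hérault et al., 2004) needs no model, but it uses $O(\varepsilon^{-2})$ executions of full length. Bazille et al. (2020) give guarantees for learned Markov chains with visible states. Assembling long trajectories from pieces is an established idea in policy evaluation (Fonteneau et al., 2010) and in the bootstrap (Carlstein et al., 1998; Bertail & Clémençon, 2006). These methods join pieces at matching observed values or at regeneration times of an observed chain. In our setting the pieces need not determine the law of the long trajectory, so no joining rule can reproduce that law.

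**Related work: Spectral learning and finite windows.** Hsu et al. (2012) learn the length-$T$ law of a hidden Markov model from triples. Their cost is polynomial in $T$, under rank and singular-value conditions. Balle & Maillard (2017) treat one mixing trajectory. Wieczyński (2026) reconstructs unifilar models from block distributions, given bounds on size and separation. Sharan et al. (2018) show that short windows predict the next symbol well on average, which does not control the probability of a long-horizon event. Our bounds contain no measure of model size.

**Related work: Counter-free automata.** A language of finite words is definable in LTL exactly when its minimal DFA is counter-free (Schützenberger, 1965; Kamp, 1968; McNaughton & Papert, 1971). A closely related boundary appears in quantum query complexity (Aaronson et al., 2019). Our positive result is similar in spirit to the theorem that polylogarithmic independence fools $\mathrm{AC}^0$ (Braverman, 2010). Here, however, only contiguous windows are seen, and the process is an arbitrary mixing one.

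**Summary of the contributions of the paper.** **(1)** Every LTL specification can be certified from polylogarithmic trajectories at the optimal cost $O(T/\varepsilon^2)$. **(2)** Among automata with an idle letter, this property characterizes the counter-free ones. **(3)** Every regular specification can be certified without a rank assumption, and the worst-case exponent of $T$ is linear in the size of the specification.

Section 2 sets up the problem, Section 3 states the results and constructs the certificate, and Section 4 discusses sharpness. The remaining proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notation

The observation alphabet $\mathcal O$ is finite, and $O_{s:t}=(O_s,\dots,O_t)$. We write $[D]=\{1,\dots,D\}$ and $\mathrm{TV}$ for total variation distance. The symbols $C,c$ denote positive absolute constants that may change between occurrences. A subscript $\mathcal A$ allows dependence on the automaton. Throughout, $T\ge2$ and $\varepsilon,\delta,\zeta\in(0,1/2]$.

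### 2.2 POMDP under a Finite-State Controller

The plant and controller states together form a finite Markov chain $(Q_t)_{t\ge0}$ with transition matrix $P$. The law of $(Q_{t+1},O_{t+1})$ given the past depends only on $Q_t$. Conversely, every such hidden Markov model is the closed loop of a POMDP, once the last observation is stored in the state. The initial law and the number of states are arbitrary. Let $\tau\ge 1$ be a known integer.

**Assumption 2.1 (Hidden mixing).** For all $q,q'$, $\mathrm{TV}(P^\tau(q,\cdot),P^\tau(q',\cdot))\le 1/2$.

The $(\mathscr C,\theta)$-mixing assumption of Anonymous (2027) implies this whenever $\mathscr C\theta^\tau\le1/2$. Storing the last observation increases $\tau$ by at most one. For LTL a weaker hypothesis suffices, which makes sense for any observation process.

**Assumption 2.2 (Output mixing).** There is a stationary law $\widetilde{\mathbb P}$ on $\mathcal O^{\mathbb N}$ such that, for all $t,k\ge0$ and all measurable $f,g$ with values in $[0,1]$,
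$$\big|\mathbb E[f(O_{1:t})\,g(O_{t+k+1:\infty})]-\mathbb E[f(O_{1:t})]\,\widetilde{\mathbb E}[g]\big|\le 2^{-\lfloor k/\tau\rfloor}.\tag{1}$$

Assumption 2.1 implies (1) by the Markov property. Shifting $f$ to late times shows that $\widetilde{\mathbb P}$ also satisfies (1).

### 2.3 Finite-Horizon Safety Specification

A specification is a DFA $\mathcal A$ with state set $\mathcal R$ of size $D$, initial state $r_0$ and accepting set $F$. We write $r\cdot w$ for the state reached from $r$ on the word $w$, and $I\cdot w$ for the image of a set $I\subseteq\mathcal R$. The safety probability is
$$p_T:=\mathbb P(r_0\cdot O_{1:T}\in F).$$

The automaton is *counter-free* if $I\cdot w=I$ implies $r\cdot w=r$ for all $r\in I$. An *idle letter* is a letter that fixes every state, such as an observation meaning that no monitored event occurred. Adding an idle letter does not change whether an automaton is counter-free.

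### 2.4 Data-Driven Verification Problem

The data are $N$ independent copies of $O_{1:L}$, called *fragments*. The *cost* is the total number $NL$ of observations.

**Definition 2.3 (Safety certificate).** Fix $\delta_{\rm unsafe}\in(0,1)$. An $(\varepsilon,\delta)$-certificate for a class of processes is a possibly randomized map $\Gamma_N:(\mathcal O^L)^N\to\{0,1\}$ such that, for every process in the class:

1. if $p_T<1-\delta_{\rm unsafe}$, then $\mathbb P(\Gamma_N=1)\le\delta$;
2. if $p_T\ge1-\delta_{\rm unsafe}+\varepsilon$, then $\mathbb P(\Gamma_N=0)\le\delta$.

Let $N^*$ be the least $N$ for which an $(\varepsilon,1/4)$-certificate exists for every $\delta_{\rm unsafe}$.

Our lower bounds use the standard two-point argument. If two processes in the class have $|p_T-p_T'|>\varepsilon$, their datasets of size $N^*$ are at distance at least $1/2$ in total variation. Hence
$$N^*\ge \frac1{2\,\mathrm{TV}}\qquad\text{and}\qquad N^*\ge\frac{\ln2}{\ln(1+\chi^2)},\tag{2}$$
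where both divergences compare the laws of one fragment.

## 3 Main Result

**Theorem 3.1 (Dichotomy).** *Let $\Lambda:=D+\ln(T/\varepsilon)$.*

*(a) Suppose that $\mathcal A$ is counter-free and $L\ge\tau(C\Lambda\ln\Lambda)^{D+2}$. For any $r_0$ and $F$, the processes satisfying Assumption 2.2 admit an $(\varepsilon,\delta)$-certificate with*
$$N\le C\Big(\frac TL+\Lambda^2\Big)\frac{\ln(1/\delta)}{\varepsilon^2}.$$

*(b) Suppose that $\mathcal A$ has an idle letter and is not counter-free. There is a state $r$ such that, with $r_0=r$ and $F=\{r\}$,*
$$N^*\ge c_{\mathcal A}\frac{T^2}{L^4\varepsilon^2}\qquad\text{whenever } L\le c_{\mathcal A}T\text{ and }\varepsilon\le c_{\mathcal A}/L.$$
*This holds already for stationary closed loops with at most $C_{\mathcal A}$ states that satisfy Assumption 2.1 with $\tau\le C_{\mathcal A}$.*

For $L\le T/\Lambda^2$, the cost in (a) is $CT\varepsilon^{-2}\ln(1/\delta)$, with a constant independent of the system, the alphabet and the specification. To see the dichotomy, take $\varepsilon=1/T$. For counter-free automata, cost $O(T/\varepsilon^2)$ is attained with $L$ polylogarithmic in $T$. For the automata in (b), that cost requires $L=\Omega(T^{1/3})$.

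Outside LTL, certification remains possible with no assumption on the size of the system.

**Theorem 3.2 (All regular specifications).**

*(a) Let $\mathcal A$ be any DFA and let $L\ge C\tau\ln(2D)\,(D\ln T+\ln(1/\varepsilon))$. The closed loops satisfying Assumption 2.1 admit an $(\varepsilon,\delta)$-certificate with $N\le T^{CD}\varepsilon^{-2}\ln(1/\delta)$.*

*(b) For each $m\ge1$ there is a DFA with $D=2m+3$ states, whose only rejecting state is absorbing, such that for $T\ge4(m+1)^2$ and $\varepsilon=1/2$,*
$$N^*\ge\frac12\Big(\frac{T}{4(m+1)L}\Big)^{m+1}.$$
*This holds already for stationary closed loops with $\tau=2$.*

The rest of this section constructs the certificate of Theorem 3.1(a). The difficulty is that the product of the closed loop with the automaton need not mix, since the automaton may remember a rare event for the whole horizon. Plain concatenation of fragments also fails, because each join can create a pattern that the system never produces. We therefore separate the long-term memory of the automaton from its dependence on recent letters.

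### 3.1 Labels for Counter-Free Automata

For nonempty $I,J\subseteq\mathcal R$, write $I\leadsto J$ if $I\cdot w=J$ for some word $w$. Write $I\sim J$ if $I\leadsto J$ and $J\leadsto I$. Equivalent sets have equal size. The next statement is the triviality of the holonomy groups of a counter-free automaton (Eilenberg, 1976).

**Proposition 3.3.** *If $\mathcal A$ is counter-free, there are surjections $\pi_I:[D]\to I$ such that $\pi_I(a)\cdot w=\pi_{I'}(a)$ whenever $I\sim I'$ and $I\cdot w=I'$.*

*Proof.* In each equivalence class fix a set $J$ and a surjection $\pi:[D]\to J$. For $I\sim J$, choose $u_I$ with $J\cdot u_I=I$ and put $\pi_I(a)=\pi(a)\cdot u_I$. Suppose $I\cdot w=I'$ within the class, and choose $v$ with $I'\cdot v=J$. Both $u_Iwv$ and $u_{I'}v$ permute $J$, so both fix it pointwise. Since $v$ is injective on $I'$, the words $u_Iw$ and $u_{I'}$ agree on $J$. ∎

### 3.2 Quiet Steps

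Fix a *scale* $\ell$. For $j\ge1$ put
$$t_j:=2j\ell,\qquad I_j:=\mathcal R\cdot O_{t_j-\ell+1:t_j}.$$
The automaton state at time $t_j$ lies in $I_j$. Its *label* is the least $a$ for which it equals $\pi_{I_j}(a)$.

For $j\ge2$, call step $j$ *quiet* if $I_{j-1}\sim I_j$ and $I_{j-1}\cdot O_{t_{j-1}+1:t_j}=I_j$. By Proposition 3.3, a quiet step takes $\pi_{I_{j-1}}(a)$ to $\pi_{I_j}(a)$. Whether step $j$ is quiet depends only on the $3\ell$ letters ending at $t_j$. Let $\eta(\ell)$ be the $\widetilde{\mathbb P}$-probability that a step is not quiet.

For a target bias $\zeta$, let $\Lambda_\zeta:=D+\ln(T/\zeta)$. With a sufficiently large absolute constant $C_0$, define
$$K:=\lceil C_0\Lambda_\zeta\rceil,\quad \alpha:=64^{-K},\quad \eta_*:=\frac{2^{-10}}K,\quad\gamma:=\frac{\eta_*}{20},\quad M:=\Big\lceil\frac{\ln(2/\gamma)}\gamma\Big\rceil.$$
The *candidate scales* are $\ell_i:=6\tau K(4M)^i$ for $0\le i<D$. At each of them, a gap of $\ell_i$ letters makes the error in (1) at most $\alpha$.

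**Lemma 3.4 (A good scale exists).** *Some candidate scale satisfies $\eta(\ell)+\alpha\le\eta_*/4$.*

Let $Z_s$ be the indicator that steps $s+1,\dots,s+K$ are all quiet. Conditioning on such a run could carry information from the past to the future. The next lemma shows that it carries almost none.

**Lemma 3.5 (Renewal after a quiet run).** *Let $\ell$ be a candidate scale with $\eta(\ell)\le\eta_*$. For every measurable $g:\mathcal O^{\mathbb N}\to[0,1]$ there is a number $\psi(g)$ such that, for all $s\ge1$ and all $f=f(O_{1:t_s})$ with values in $[0,1]$,*
$$\big|\mathbb E[fZ_s\,g(O_{t_{s+K}-\ell+1:\infty})]-\psi(g)\,\mathbb E[fZ_s]\big|\le30\cdot2^{-K}.$$

### 3.3 Estimating $p_T$

The following *stitching procedure* returns one bit. It returns $0$ if any of its searches fails.

1. **Select a scale.** Using $C\Lambda_\zeta^2$ fragments, find a candidate $\ell$ at which step 2 is non-quiet with empirical frequency at most $\eta_*/2$. Put $h:=\lfloor L/(4\ell)\rfloor$ and $s_i:=h+i(K+1)$ for $0\le i<K$.
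2. **Start.** Take a fresh fragment and place the automaton in $r_0$ at time $0$. Set the number of letters still to be read to $n=T$.
3. **Finish if possible.** If at least $n$ letters remain in the current fragment, read $n$ of them and return whether the automaton accepts.
4. **Cut.** Otherwise find the first $i$ with $Z_{s_i}=1$, and record the label $a$ at time $t_{s_i}$. Read up to time $t_{s_i+K}$, and subtract from $n$ the number of letters read in this fragment.
5. **Join.** Draw fresh fragments until one has $Z_1=1$. In that fragment, place the automaton in $\pi_{I_{K+1}}(a)$ at time $t_{K+1}$. Go to 3.

The draws in item 5 share a total budget of $C(T/L+\Lambda_\zeta)$ fragments. Note that the label is carried across a join, while the automaton state generally changes.

**Theorem 3.6.** *Let $\mathcal A$ be counter-free and let $L\ge\tau(C\Lambda_\zeta\ln\Lambda_\zeta)^{D+2}$. Under Assumption 2.2, the stitching procedure uses at most $C(T/L+\Lambda_\zeta^2)$ fragments, and its output $X$ satisfies $|\mathbb EX-p_T|\le\zeta$.*

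The two lemmas and this theorem are proved in Appendix A. The theorem also validates any mixing model, however it was learned, by its fit on short windows.

**Corollary 3.7.** *Let two processes satisfy the hypotheses of Theorem 3.6, and let $\mathsf H$ be the Hellinger distance between their length-$L$ laws. Then*
$$|p_T-p'_T|\le2\zeta+C\,\mathsf H\sqrt{T/L+\Lambda_\zeta^2}.$$

*Proof.* Apply the same procedure to both processes. The laws of $N$ independent fragments are within $C\sqrt N\,\mathsf H$ in total variation. ∎

### 3.4 Proof of Theorem 3.1: Construction of $\Gamma_N$

Take $\zeta=\varepsilon/4$ and run the stitching procedure $\lceil8\varepsilon^{-2}\ln(1/\delta)\rceil$ times on disjoint data. Let $\widehat p_T$ be the mean output, and define
$$\Gamma_N:=\mathbf 1\{\widehat p_T\ge1-\delta_{\rm unsafe}+\varepsilon/2\}.$$
By Theorem 3.6, either error in Definition 2.3 requires $\widehat p_T$ to deviate from its mean by at least $\varepsilon/4$ in a specified direction. Hoeffding's inequality bounds this probability by $\delta$. This proves (a). Part (b) is proved in Appendix B. ∎

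## 4 Discussion and conclusions

The following limits are proved in Appendix D.

**Proposition 4.1.**

1. *For the LTL specification "never alarm" and $\varepsilon\le1/6$, we have $N^*L\ge cT/\varepsilon^2$, even for independent observations.*
2. *For the same specification under Assumption 2.1 with $\tau\ge2$, we have $N^*=\infty$ if $L+1\le\tau\log_8(T/(2\tau))$.*
3. *For some four-state DFA, under Assumption 2.2 with $\tau=1$, we have $N^*=\infty$ whenever $2\le L\le T/30$.*

By item 1, the cost in Theorem 3.1(a) is optimal in $T$ and $\varepsilon$. By item 2, the logarithmic length in Theorem 3.2(a) has optimal order in $T$, and the mixing hypothesis cannot simply be dropped. By item 3, Theorem 3.2(a) fails under output mixing alone. Item 3 also shows that Theorem 3.1(a) cannot be obtained by learning the length-$T$ law in total variation: under its hypotheses, even infinitely many fragments do not determine that law.

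Three questions remain open.

1. The length needed for optimal cost in Theorem 3.1(a) lies between $\log T$ and $(\log T)^{O(D)}$. The upper bound is large for large automata, and we do not know whether its exponent must grow with $D$.
2. Theorem 3.1(b) uses an idle letter, a chosen initial and accepting state, and margins of order at most $1/L$. We do not classify individual specifications at constant margin.
3. The certificate of Theorem 3.2(a) is a minimum-distance rule, for which we claim no running-time bound.

## A Error Analysis

Suppose that events $E_1,\dots,E_n$ depend on successive time intervals, each preceded by a gap of at least $\ell_0$ letters. Induction on (1) gives
$$\mathbb P(E_1\cap\dots\cap E_n)\le\prod_i\widetilde{\mathbb P}(E_i)+n\alpha.\tag{3}$$
The same bound holds under $\widetilde{\mathbb P}$, where the first gap is unnecessary. We choose $C_0$ large enough that $K\ge2$ and
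$$(2^{D+1}+1)\alpha\le\gamma,\qquad M\alpha\le\gamma/2,\qquad122\,TKD\,2^{-K}\le\zeta/3.\tag{4}$$

### A.1 Proof of Lemma 3.4

The *rank* of a word $w$ is $|\mathcal R\cdot w|$. It is at most the rank of any contiguous factor of $w$. Let $\rho_j(\ell)$ be the $\widetilde{\mathbb P}$-probability that $\ell$ consecutive letters have rank at most $j$. This is nondecreasing in $\ell$. For $1\le j<D$, call $\ell$ *$j$-critical* if
$$\rho_j(\ell)<1-\gamma\quad\text{and}\quad\rho_j(3\ell)>\gamma.$$

Suppose that $\ell_i$ is $j$-critical. A word of length $4M\ell_i$ contains $M$ factors of length $3\ell_i$ separated by gaps of length $\ell_i$. By (3) and (4),
$$1-\rho_j(4M\ell_i)\le(1-\gamma)^M+M\alpha\le\gamma.$$
So no later candidate is $j$-critical. There are $D$ candidates and $D-1$ values of $j$. Hence some candidate $\ell$ is critical for no $j$.

Let $k$ be least with $\rho_k(\ell)\ge1-\gamma$. Then $\rho_{k-1}(3\ell)\le\gamma$, where $\rho_0=0$. Under $\widetilde{\mathbb P}$, split $3\ell$ consecutive letters into words $w_1,w_2,w_3$ of length $\ell$, and put $I=\mathcal R\cdot w_1$ and $J=\mathcal R\cdot w_3$. With probability at least $1-2\gamma$, we have $|J|\le k\le|I\cdot w_2w_3|$. Since $I\cdot w_2w_3\subseteq J$, this gives $I\cdot w_2w_3=J$, and in particular $I\leadsto J$.

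It remains to obtain $J\leadsto I$. Sum (1) over the at most $2^D$ values of $I$. This shows that the law of $(I,J)$ is within $2^D\alpha$, in total variation, of the product of its marginals. The marginals are equal, so the product law is symmetric. Therefore $J\leadsto I$ fails with probability at most $2\gamma+2^{D+1}\alpha$. Altogether,
$$\eta(\ell)+\alpha\le4\gamma+(2^{D+1}+1)\alpha\le5\gamma=\eta_*/4.\qquad∎$$

### A.2 Proof of Lemma 3.5

We use an approximate version, with boundary weights, of the run generating function identity for one-dependent sequences (Borodin et al., 2010; Pitman & You, 2021).

Let $q_i$ indicate that step $s+i$ is quiet, and let $d_i=1-q_i$. For $0\le k\le K$ put
$$g_k:=g(O_{t_{s+k}-\ell+1:\infty}),\qquad u_k(g):=\mathbb E[fq_1\cdots q_k\,g_k].$$
Substituting $q_i=1-d_i$ repeatedly from the right gives
$$q_1\cdots q_k=\sum_{j=0}^{k-1}(-1)^j(q_1\cdots q_{k-j-1})(d_{k-j+1}\cdots d_k)+(-1)^kd_1\cdots d_k.$$

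In term $j$, the factor $fq_1\cdots q_{k-j-1}$ depends on letters up to time $t_{s+k-j}-2\ell$. The factor $d_{k-j+1}\cdots d_kg_k$ depends on letters after time $t_{s+k-j}-\ell$. Let $a_j(g)$ be the stationary mean of the second factor. It does not depend on $s$, $k$ or $f$.

Keep only every second $d_i$ and apply (3), using $\eta(\ell)\le2^{-10}$ and $K\alpha\le32^{-K}$. For $j,k\le K$ this gives
$$a_j(g)\le2\cdot32^{-j},\qquad\mathbb E[fd_1\cdots d_kg_k]\le2\cdot32^{-k}.$$
Also $a_0(g)\le1$ and $a_0(1)=1$. Applying (1) across the gap in each term yields
$$u_k(g)=\sum_{j=0}^{k-1}(-1)^ja_j(g)\,u_{k-1-j}(1)+e_k(g),\qquad|e_k(g)|\le3\cdot32^{-k}.\tag{5}$$

Define $A(z)=\sum_{j=0}^K(-1)^ja_j(1)z^j$ and $E(z)=\sum_{k=0}^Ke_k(1)z^k$. By (5), the numbers $u_0(1),\dots,u_K(1)$ are the first Taylor coefficients of $E(z)/(1-zA(z))$. On $|z|=2$,
$$|z(A(z)-1)|\le\tfrac4{15},\qquad|1-z|\ge1,\qquad|E(z)|\le\tfrac{16}5.$$
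By Rouché's theorem, $1-zA(z)$ has exactly one zero $z_0$ in $|z|<2$. This zero is simple, real and nonzero, and it does not depend on $f$ or $s$. The quotient $E/(1-zA)$ has modulus less than $5$ on the circle. The residue theorem therefore gives a number $\beta$, depending on $f$ and $s$, with
$$|u_k(1)-\beta z_0^{-k}|\le5\cdot2^{-k}\qquad(0\le k\le K).\tag{6}$$

Set $\psi(g):=\sum_{j<K}(-1)^ja_j(g)z_0^{j+1}$, so that $|\psi(g)|\le3$. Inserting (6) into (5) gives
$$|u_K(g)-\psi(g)\beta z_0^{-K}|\le15\cdot2^{-K}.$$
By (6), replacing $\beta z_0^{-K}$ with $u_K(1)=\mathbb E[fZ_s]$ costs at most another $15\cdot2^{-K}$. ∎

### A.3 Proof of Theorem 3.6

**Scale selection.** Since $M\le CK\ln K$, the hypothesis on $L$ ensures that $L\ge4\ell K(K+1)$ at every candidate scale. By (1), step 2 is non-quiet with probability within $\alpha$ of $\eta(\ell)$. Apply Lemma 3.4 and multiplicative Chernoff bounds with $C\eta_*^{-1}\ln(D/\zeta)\le C\Lambda_\zeta^2$ fragments. With probability at least $1-\zeta/3$, a scale is selected and it satisfies $\eta(\ell)\le\eta_*$. Fix such a scale. All later data are independent of this choice.

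**Number of fragments.** We have $h\ge K(K+1)$, so every cut time is at most $t_{2h}\le L$. A fragment that is cut contributes at least $2\ell(h-1)\ge L/4$ letters. Hence there are at most $4T/L$ joins. Each draw in item 5 succeeds with probability
$$\mathbb EZ_1\ge1-K(\eta_*+\alpha)\ge1/2.$$
By a Chernoff bound, the budget is exceeded with probability at most $\zeta/3$. We may now analyze the procedure without the budget.

**Bias.** Regard each fragment as the beginning of an infinite trajectory. A *stage* is the processing of one fragment taken in item 2 or accepted in item 5. Its *ideal value* is the probability of acceptance if all $n$ outstanding letters were read from that trajectory. The first stage has ideal value $p_T$. A stage that ends in item 3 returns a bit whose mean is its ideal value.

Define
$$g_{a,n}(o_1,o_2,\dots):=\mathbf 1\{\pi_{\mathcal R\cdot o_{1:\ell}}(a)\cdot o_{\ell+1:\ell+n}\in F\}.$$
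A later stage, entered with label $a$ and $n$ outstanding letters, has ideal value
$$V(a,n)=\mathbb E[g_{a,n}(O_{t_{K+1}-\ell+1:\infty})\mid Z_1=1].$$
Lemma 3.5 with $s=1$ and $f=1$ gives
$$|V(a,n)-\psi(g_{a,n})|\le60\cdot2^{-K}.\tag{7}$$

Now consider a stage that does not end in item 3. Put $W=1$ if it is the first stage and $W=Z_1$ otherwise. Its trajectory has the law of the process conditioned on $W=1$. The variables $Z_{s_i}$ depend on intervals separated by gaps of length $\ell$. By (3), they all vanish with probability at most $(K\eta_*)^K+K\alpha\le2^{-K}$.

Let $f_{i,a}$ be $W$ times the indicator that $Z_{s_0}=\dots=Z_{s_{i-1}}=0$ and that the label at time $t_{s_i}$ is $a$. This is a function of $O_{1:t_{s_i}}$. When $f_{i,a}Z_{s_i}=1$, Proposition 3.3 shows that the state at the cut is $\pi_{I_{s_i+K}}(a)$. This is the only use of counter-freeness. Let $n_i$ be the number of letters outstanding at that cut. Up to an error of $2\cdot2^{-K}$, the ideal value of the stage is
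$$\frac1{\mathbb EW}\sum_{i,a}\mathbb E\big[f_{i,a}Z_{s_i}\,g_{a,n_i}(O_{t_{s_i+K}-\ell+1:\infty})\big].$$
The expected ideal value of the next stage, counting a failed search as $0$, is
$$\frac1{\mathbb EW}\sum_{i,a}\mathbb E[f_{i,a}Z_{s_i}]\,V(a,n_i).$$
By Lemma 3.5 and (7), the ideal value changes in expectation by at most
$$(2+60KD+60)\,2^{-K}\le122\,KD\,2^{-K}.$$
Telescoping over at most $T$ stages and using (4) bounds the bias by $\zeta/3$. Adding the two failure probabilities proves the theorem. ∎

## B Proof of Theorem 3.1(b)

The construction hides a slowly changing counter behind almost uniform noise.

**Construction.** Since $\mathcal A$ is not counter-free, some word $v$ moves some state $r$ around a cycle of length $d'\ge2$. Let $d=D!$. For $x\in\mathbb Z_d=\{0,\dots,d-1\}$, let the *code word* $w_x$ be $v^{d+x}$ padded with idle letters to length $b=2d|v|$. On all of $\mathcal R$, a nonempty concatenation $w_{x_1}\cdots w_{x_n}$ acts as $w_{x_1+\dots+x_n}$. Moreover, $r\cdot w_x=r$ exactly when $d'$ divides $x$.

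Put $\kappa=1/(2\sqrt L)$ and let $0\le\lambda\le1/T$. For $i\in\mathbb Z$, take independent variables in $\mathbb Z_d$ as follows.

- With probability $\kappa$, $Y_i$ is *pinned* to $0$. Otherwise it is uniform.
- With probability $\lambda$, a *fault* occurs and $\Phi_i$ is uniform. Otherwise $\Phi_i=0$.

Let $x_i=Y_i-Y_{i-1}+\Phi_i$. Frame $i$ consists of $w_{x_i}$ followed by $1000b$ or $1000b+1$ idle letters, chosen by an independent fair coin. Concatenate the frames with stationary timing, and call the safety probability $p_T(\lambda)$.

As hidden state take the frame length, the position in the frame, $x_i$ and $Y_i$. The first two coordinates form a fixed irreducible aperiodic chain. Once they agree in two copies, the other coordinates can be coupled within two new frames. Thus the number of states and $\tau$ are at most $C_{\mathcal A}$, uniformly in $\kappa$ and $\lambda$.

**The safety probabilities differ.** Condition on the timing. Let $w_{x_1},\dots,w_{x_n}$ be the code words lying entirely in $[1,T]$. With $\bar n=T/(1001b)$, we have $1\le\bar n/2\le n\le2\bar n$, provided $c_{\mathcal A}$ is small. Acceptance is an indicator $\phi(x_0,x_{n+1},\sigma)$, where
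$$\sigma=Y_n-Y_0+\Phi_1+\dots+\Phi_n.$$
Setting $\Phi_0=\Phi_{n+1}=0$ changes $p_T(\lambda)$ by at most $2\lambda$, so do this. A fault among frames $1,\dots,n$ makes $\sigma$ uniform and independent of the $Y_i$. With $U$ an independent uniform variable, define
$$\Theta:=\mathbb E[\phi(x_0,x_{n+1},Y_n-Y_0)-\phi(x_0,x_{n+1},U)\mid\text{timing}].$$
Then
$$p_T(0)-p_T(\lambda)\ge\mathbb E\big[(1-(1-\lambda)^n)\,\Theta\big]-2\lambda.$$

If neither $Y_{-1}$ nor $Y_0$ is pinned, then $Y_n-Y_0$ is uniform and independent of $(x_0,x_{n+1})$. The same holds if neither $Y_n$ nor $Y_{n+1}$ is pinned. Hence $|\Theta|\le4\kappa^2$ always.

With probability at least $0.998$, times $1$ and $T$ both fall outside the code words. In that case $\Theta=\kappa^2(1-1/d')\ge\kappa^2/2$. Since $n\lambda/2\le1-(1-\lambda)^n\le n\lambda$, we obtain
$$p_T(0)-p_T(\lambda)\ge\lambda\Big(\frac{\bar n\kappa^2}{10}-2\Big)\ge c_{\mathcal A}\frac{\lambda T}L$$
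when $L/T$ is sufficiently small. The choice $\lambda=C_{\mathcal A}\varepsilon L/T$ makes the difference exceed $\varepsilon$. The bound on $\varepsilon$ ensures that $\lambda\le1/T$.

**The fragments are close.** A fragment is a function of the timing and of $L$ consecutive variables $x_i$, which we renumber $x_1,\dots,x_L$. Their law is $\mu_\lambda=(1-\xi)\mu_0+\xi\mu'$, where $\xi\le L\lambda$ and $\mu'$ is their law given at least one fault.

Given $Y_0$ and the $\Phi_i$, the vector $x_{1:L}$ is a bijective image of $Y_{1:L}$. Relative to the uniform law, $Y_{1:L}$ has density $\prod_i\omega(Y_i)$, where $\omega(y)=1-\kappa+\kappa d\,\mathbf 1\{y=0\}$. The function $\omega$ has mean $1$, is at least $1/2$, and satisfies $|\omega-1|\le d\kappa$. By Taylor's theorem, the uniform means of $\omega^4$ and $\omega^{-2}$ are at most $1+C_{\mathcal A}\kappa^2$.

Let $\varrho'$ and $\varrho_0$ be the densities of $\mu'$ and $\mu_0$. By Jensen's inequality, the uniform means of $\varrho'^4$ and $\varrho_0^{-2}$ are at most $(1+C_{\mathcal A}\kappa^2)^L\le C_{\mathcal A}$. Cauchy–Schwarz now gives
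$$\chi^2(\mu_\lambda\|\mu_0)\le\xi^2\,\mathbb E_{\rm unif}[\varrho'^2/\varrho_0]\le C_{\mathcal A}L^2\lambda^2\le C_{\mathcal A}\frac{L^4\varepsilon^2}{T^2}.$$
Data processing and (2) finish the proof. ∎

## C Proof of Theorem 3.2

The idea for part (a) is that the product of the closed loop with the DFA has only $O(D)$ slow modes, however large the closed loop is.

### C.1 An Extrapolation Lemma

The following is a meromorphic variant of Turán's lemma. See Batenkov & Yomdin (2013) for the rational case.

**Lemma C.1.** *Let $B\ge1$. Let $\Psi$ and $\Delta$ be analytic near $|z|\le4$ and bounded by $e^B$ on that disc, with $\Delta(0)=1$. Suppose that the Taylor coefficients $f_t$ of $f=\Psi/\Delta$ are bounded. Then for all $n,t\ge0$,*
$$|f_t|\le(t+2)^{CB}\Big(\max_{s\le n}|f_s|+(2/3)^n\Big).$$

*Proof.* By Jensen's formula, $\Delta$ has $d\le B/\ln2$ zeros $z_j$ in $|z|<2$, counted with multiplicity. Put
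$$\mathcal B(z)=\prod_j\frac{2(z-z_j)}{4-\bar z_jz},\qquad\chi(z)=\prod_{j:\,|z_j|\ge1}(1-z/z_j).$$
In $|z|<2$, the function $\Delta/\mathcal B$ has no zeros and has modulus at most $e^B$. At the origin its modulus is at least $1$. Harnack's inequality for $B-\ln|\Delta/\mathcal B|$ gives $|\Delta/\mathcal B|\ge e^{-6B}$ on $|z|=3/2$. Comparing factors gives $|\chi|\le7^d|\mathcal B|$ on the same circle. Hence $g:=\chi f$ is bounded there by $7^de^{7B}$.

Because its coefficients are bounded, $f$ has no pole in $|z|<1$. So $g$ is analytic in $|z|<2$, and $|g_s|\le e^{CB}(2/3)^s$ for all $s$. For $s\le n$ we also have $|g_s|\le2^d\max_{s'\le n}|f_{s'}|$. Finally, $f=g/\chi$, and the coefficients of $1/\chi$ up to degree $t$ have absolute sum at most $(t+1)^d$. ∎

### C.2 The Upper Bound

**Proposition C.2.** *For $L\le T$, any two closed loops satisfying Assumption 2.1 obey*
$$|p_T-p'_T|\le T^{CD}\Big(\max_{t\le L}|p_t-p_t'|+e^{-cL/(\tau\ln 2D)}\Big).$$

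*Proof.* Let $k=\tau\lceil\log_2(256D)\rceil$. The claim is trivial for $L<4k$, so assume $L\ge4k$. Consider one of the closed loops, and let $\nu$ be its stationary law. Equip $\mathcal R\times\operatorname{supp}\nu$ with the measure $m(r,q)=\nu(q)$, which has total mass $D$. Let $A$ be the $k$-step kernel of the joint chain of automaton and hidden states, acting on $L^2(m)$.

*Decomposition.* We quantify Doeblin's decomposition. Write $A=H+E$, where
$$H((r,q),(r',q')):=A((r,q),(r',q'))\,\min\{1,\nu(q')/P^k(q,q')\}.$$
The nonnegative kernel $E$ has row sums $\mathrm{TV}(P^k(q,\cdot),\nu)\le1/(256D)$. Stationarity of $\nu$ gives $\sum_xm(x)E(x,y)\le Dm(y)$. By the Schur test, $\|E\|\le1/16$.

The kernel $H$ has row sums at most $1$ and density at most $1$ with respect to $m$. So $\|H\|_{\rm HS}^2\le D$. Let $S$ retain the $256D$ largest singular values of $H$. Then $\|H-S\|\le1/16$, and $S$ has trace norm at most $16D$. Thus $A=S+E_0$ with $\|E_0\|\le1/8$.

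*Resolvent.* For $|z|\le4$, put
$$X(z)=z(\mathrm{Id}-zE_0)^{-1}S,\qquad\Delta(z)=\det(\mathrm{Id}-X(z)).$$
The trace norm of $X(z)$ is at most $128D$. Both $|\Delta|$ and the operator norm of the adjugate of $\mathrm{Id}-X$ are at most $\prod_j(1+\sigma_j(X))\le e^{128D}$. Since $\mathrm{Id}-zA=(\mathrm{Id}-zE_0)(\mathrm{Id}-X)$, the function $\Delta(z)(\mathrm{Id}-zA)^{-1}$ extends analytically to $|z|\le4$, with norm at most $2e^{128D}$.

*Initial law.* Choose an integer $b\in(L/2-k,L/2]$ with $b\equiv T\pmod k$. Multiply the joint law at time $b$ by $\min\{1,\nu(q)/\mathbb P(Q_b=q)\}$. This removes mass at most $2^{-\lfloor b/\tau\rfloor}$. It leaves a density $\varphi\le1$ with respect to $m$, so $\|\varphi\|_2\le1$. The numbers $f_t:=\langle\varphi,A^t\mathbf 1_F\rangle$ lie in $[0,1]$ and satisfy
$$|f_t-p_{b+kt}|\le2^{-\lfloor b/\tau\rfloor}\quad\text{for all }t.\tag{8}$$
Their generating function is $\Psi/\Delta$, where $|\Psi|\le2\sqrt D\,e^{128D}$ on $|z|\le4$.

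The difference of the generating functions of the two closed loops is $(\Psi\Delta'-\Psi'\Delta)/(\Delta\Delta')$, where primes refer to the second system. It satisfies Lemma C.1 with $B=CD$. Take $n=\lfloor L/(2k)\rfloor$ and $t=(T-b)/k$. Since $b\ge L/4$ and $b+kn\le L$, the claim follows from (8). ∎

*Proof of Theorem 3.2(a).* If $L\ge T$, use the empirical acceptance frequency. Otherwise let $C_1$ be the constant in the exponent of Proposition C.2, and put $\xi=\varepsilon T^{-C_1D}/12$. By Hoeffding's inequality, $\lceil\xi^{-2}\ln(2T/\delta)\rceil$ fragments estimate all of $p_1,\dots,p_L$ within $\xi$, with probability at least $1-\delta$.

Choose any closed loop that satisfies Assumption 2.1 and matches these estimates within $\xi$. Output $0$ if there is none. On the good event one exists, namely the true system. The hypothesis on $L$ makes the exponential term in Proposition C.2 at most $\xi$. The chosen system therefore has $|p_T'-p_T|\le\varepsilon/4$. Certify exactly when $p'_T\ge1-\delta_{\rm unsafe}+\varepsilon/2$. ∎

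### C.3 The Lower Bound

Parities are a standard source of hard hidden Markov models (Mossel & Roch, 2006). Here we spread one parity over $m+1$ rare events.

Fix a bit $s$. Let $Q_t=(Q_t^1,\dots,Q_t^m)$ be independent and uniform in $\mathbb F_2^m$, and put $Q_t^0=s$ and $Q_t^{m+1}=0$. Independently at each time, $J_t$ takes each value in $\{0,\dots,m\}$ with probability $\lambda=4(m+1)/T$, and is blank otherwise. The observation consists of $Q_t+Q_{t-1}$, the value $J_t$, and, when $J_t=j$, the bit $Q_t^j+Q_t^{j+1}$.

The DFA waits for the values $J_t=0,1,\dots,m$ in that order. While waiting for $j\ge1$, it stores $s+Q_t^j$ and updates this bit from the observed increments. When $j$ arrives, it adds the revealed bit and obtains $s+Q_t^{j+1}$. At the end it holds $s$. It then enters an accepting sink if $s=0$ and a rejecting sink if $s=1$. This uses $2m+3$ states, and all but the last one accept.

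For $s=0$ we have $p_T=1$. The expected completion time is $T/4$, so Markov's inequality gives $p_T\le1/4$ for $s=1$.

Suppose that some value $j$ is absent from $J_{1:L}$. Flipping $Q_t^0,\dots,Q_t^j$ at all times changes $s$, but preserves both the fragment and the law of $(Q_t)$. So the two fragment laws agree conditionally on any such $J_{1:L}$. All $m+1$ values occur with probability at most $(\lambda L)^{m+1}$. This bounds the total variation distance, and (2) proves Theorem 3.2(b). ∎

## D Proof of Proposition 4.1

**Item 1.** Let alarms occur independently, with probability $1/(2T)$ in one system and $(1+6\varepsilon)/(2T)$ in the other. The safety probabilities differ by at least $3\varepsilon/e>\varepsilon$. The $\chi^2$ divergence per letter is at most $36\varepsilon^2/T$. Tensorization and (2) give the claim.

**Item 2.** Start a hidden counter at $0$. At each step it resets to $0$ with probability $1/\tau$, and otherwise increases by one, up to a maximum of $L+1$. Coupling the resets verifies Assumption 2.1. One system raises an alarm in state $L+1$, and the other never raises one. Their fragments are identical.

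Any $L+1$ consecutive steps contain no reset with probability at least $4^{-(L+1)/\tau}$. The hypothesis gives $(L+1)4^{(L+1)/\tau}\le T/2$. Considering disjoint blocks of $L+1$ steps shows that the first system has $p_T\le1/e$. The second has $p_T=1$.

**Item 3.** For $t\in\mathbb Z$, let $x_t$ be independent fair bits, and mark times independently with probability $1/L$. Both the bits and the marks are observed. Fix a bit $s$. At a marked time $t$ with preceding mark $t'$, the process also emits
$$y_t=x_{t'}+\dots+x_{t-1}+s\,\mathbf 1\{t-t'\ge L\}\pmod2.$$

In any window, the first bit $y_t$ contains as a summand the bit $x$ immediately before the window. It is therefore uniform and independent of the rest of the window. This has two consequences. First, observations separated by one omitted letter are independent, so (1) holds with $\tau=1$. Second, the law of a fragment does not depend on $s$, because two marks within a fragment are less than $L$ apart.

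A four-state DFA waits for the first mark, then tracks the parity of the bits $x$ since the latest mark, and rejects permanently when some $y_t$ disagrees with it. For $s=0$ we have $p_T=1$. For $s=1$, rejection is certain if three consecutive blocks of length $L$ contain, respectively, a mark, no mark, and a mark. This pattern has probability at least $(1-1/e)^2/4>0.09$. The horizon contains ten disjoint such triples, so $p_T\le0.91^{10}<1/2$. The two processes have identical fragments and safety probabilities more than $1/2$ apart. ∎
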